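# The Sampling Cost of Self Triggered Robust Control Near the Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a self triggered controller must sample to keep a perturbed nonlinear system in a small ball, when the perturbation bound is close to the largest one tolerated in continuous time. The feedback is fixed, the linearized closed loop is Hurwitz, and the perturbation acts in every state direction. We introduce a scalar test function along the worst case trajectories of the linearization. If it takes a negative value on each of them, a self triggered implementation tolerates strictly larger perturbations than the continuous one. If it is uniformly positive on one of them, every sampler whose inter-sampling times stay below a small constant needs a worst case average rate of order at least $1/(\varepsilon\log(1/\varepsilon))$. Here $\varepsilon$ is the relative distance from the margin, and the ball has radius $o(\varepsilon)$. Under a nondegeneracy assumption, a memoryless rule attains this order, while constant sampling needs order $1/\varepsilon$. We also find the leading constant, as a function of the actuation delay, in the limit of a small bound on the inter-sampling times. For plants with zero linearized drift, we determine the optimal order without such a bound, for almost every closed loop of dimension at least three and for planar foci.

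## I. Introduction

In a control loop closed over a wireless network, every measurement consumes energy. A self triggered controller saves energy by using the current sample to decide when to take the next one [2], [3]. When the plant is perturbed, the saving has to be weighed against robustness.

Di Benedetto, Di Gennaro and D'Innocenzo [1] made this tradeoff explicit for the problem of keeping a nonlinear system in a ball. They derive a robustness margin from a Lyapunov function and divide it into fractions $\vartheta_1+\vartheta_2+\vartheta_g<1$, assigned to holding, actuation delays and perturbations. As $\vartheta_g\to1$, their allowed delay and, in general, their minimum sampling time vanish at least linearly in $1-\vartheta_g$. They regard the perturbations that can be handled in continuous time as the limit for sampled control, and they leave less conservative sampling sequences to future work.

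Other robust self triggering rules are given in [4]–[6]. These provide sufficient conditions. The average inter-sampling time is nearly maximized in [7] for unperturbed linear loops, subject to the deadlines of a reference trigger. Constrained discrete time systems are treated by reachability in [8].

Two works are closer to our question. The discrete time controllers of [9] preserve the worst case state bound of a given linear controller up to a prescribed factor. In [10], the perturbation margin of a flow is shown to change by $O(h)$ under discretization with a constant step $h$, and this order is sharp. We know of no result that identifies the optimal state dependent sampling rate as a continuous time margin is approached.

We ask how far the tradeoff of [1] can be improved for a given feedback with a Hurwitz linearized closed loop. We use the exact continuous time margin, which is at least as large as any Lyapunov estimate. The parameter $\varepsilon$ plays the role of $1-\vartheta_g$, and the answer depends on an explicit function $w$.

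First, if $w$ takes a negative value on every worst case trajectory, then self triggering strictly exceeds the continuous time margin on small balls (Theorem 1). This happens in the example of [1].

Second, suppose that the worst case trajectory is unique up to sign and nondegenerate, and that $w$ is uniformly positive along it. Then the optimal worst case average rate without delays behaves as

$$
\frac{\sigma\left(\int_0^\infty\sqrt{w(t)}\,dt\right)^2}{2\,\varepsilon\log(1/\varepsilon)},
$$

where $\sigma$ is the closed loop decay rate. The best constant sampling needs the rate $\int_0^\infty w\,dt/(2\varepsilon)$. These formulas hold for balls of radius $o(\varepsilon)$, when first $\varepsilon$ and then the upper bound on the inter-sampling times tend to zero. Corollary 1 also includes delays. In this regime the linear scaling of the minimum sampling time and of the delay cannot be improved, and the average rate can be improved by exactly a logarithmic factor.

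Third, when the linearized drift is zero, we prove lower bounds that allow arbitrarily long inter-sampling times (Theorem 4).

Section II formulates the problem. Sections III and IV treat safety beyond and near the continuous time margin. Section V applies the results to a family of systems containing the example of [1].

## II. Problem Formulation

Consider the system

$$
\dot x=f_0(x,u)+g(s),\qquad x(0)=0,\qquad |g(s)|\le\nu, \tag{1}
$$

where $s$ is time, $x\in\mathbb R^n$, $|\cdot|$ is the Euclidean norm, and $g$ is any measurable perturbation. A feedback $\kappa$ is given. We assume that $f_0,\kappa$ are $C^2$, that $f_0(0,0)=0$ and $\kappa(0)=0$, and that

$$
F\doteq A+G,\qquad A\doteq\partial_xf_0(0,0),\qquad G\doteq\partial_uf_0(0,0)\,\partial_x\kappa(0),
$$

is Hurwitz. Let $-\sigma$ be the largest real part of an eigenvalue of $F$. Fix $\beta\in(0,\sigma/2)$, so that $\|e^{Ft}\|\le Ce^{-2\beta t}$. The letters $c,C$ denote positive constants that may change from line to line.

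The state is sampled at $0=t_0<t_1<\cdots$. As in [1], $u=\kappa(x(t_k))$ on $[t_k+\Delta_k,t_{k+1}+\Delta_{k+1})$, and $u=0$ before time $\Delta_0$. The delays $\Delta_k\in[0,\Delta]$ are unknown.

A *sampler* selects $h_k=t_{k+1}-t_k$ as a Borel function of $x(t_0),\dots,x(t_k)$, with $h_k\ge\tau_{\min}>0$ and $\tau_{\min}\ge\Delta$. It is *memoryless* if $h_k=\tau_s(x(t_k))$.

Write $h(s)=h_k$ on $[t_k,t_{k+1})$, and let $a(s)$ be the age of the sample in use at time $s$. In the input delay form of [11], the linearized loop with unit perturbation is

$$
\dot x=Fx+G\tilde x+d,\qquad \tilde x(s)\doteq x(s-a(s))-x(s),\qquad |d|\le1. \tag{2}
$$

We denote by $y$ the solution of $\dot y=Fy+d$, $y(0)=0$. These signals are extended by zero to $s<0$.

For $q\neq0$ define

$$
q(t)\doteq e^{F^Tt}q,\qquad \hat q(t)\doteq\frac{q(t)}{|q(t)|},\qquad H(q)\doteq\int_0^\infty|q(t)|\,dt,\qquad \gamma\doteq\max_{|q|=1}H(q).
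$$

Since $|d-\hat q|^2\le2-2\hat q^Td$, variation of constants gives

$$
H(q)-q^Ty(s)\ge\frac12\int_0^\infty|q(t)|\,|d(s-t)-\hat q(t)|^2dt. \tag{3}
$$

The function $H$ is the classical support function of the reachable set, and $\gamma$ is the supremum of $|y(s)|$ over all $d$ and $s$.

**Definition 1.** A sampler is *$(\varepsilon,\Delta)$-safe* for (2) if $|x(s)|\le\gamma+\varepsilon$ for all times, perturbations and delays. It is $(\varepsilon,\Delta)$-safe for (1) if, likewise, $|x(s)|\le\delta\doteq(\gamma+\varepsilon)\nu$. Its *rate* is the supremum, over perturbations and delays, of $\limsup_k k/t_k$. ⋄

**Problem 1.** Determine the infimum $\mathcal R(\varepsilon,\Delta,\bar\tau)$ of the rates of the $(\varepsilon,\Delta)$-safe samplers for (2) that satisfy $h_k\le\bar\tau$. Here $\bar\tau=\infty$ is allowed, and $\inf\emptyset=\infty$. ⋄

The following observation transfers the solution to the nonlinear system.

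**Proposition 1.** Let $|\varepsilon|\le\gamma/2$ and let $\nu$ be small. After rescaling its arguments, an $(\varepsilon,\Delta)$-safe sampler for either of (1) and (2) is $(\varepsilon+C\nu,\Delta)$-safe for the other, with no larger rate.

*Proof:* In the variable $x/\nu$, system (1) is (2) with $d=g/\nu+r$. The remainder satisfies $|r|\le C_0\nu$ as long as the trajectory remains in $|x/\nu|\le2\gamma$. Up to the first exit from this ball, every trajectory of (1), divided by $\nu(1+C_0\nu)$, is therefore a trajectory of (2).

Conversely, $g$ can cancel $r$. Hence every trajectory of (2), multiplied by $\nu(1-C_0\nu)$, is a trajectory of (1) up to that exit. In both cases safety prevents the exit. ∎

The same argument shows that the continuous time loop is safe in the ball of radius $\delta$ up to a perturbation bound $\nu^*(\delta)=\delta/\gamma+O(\delta^2)$. We call $\nu^*(\delta)$ the *continuous time margin*. From now on we work with (2). By Proposition 1, the asymptotic estimates as $\varepsilon\downarrow0$ also hold for (1) when $\delta=o(\varepsilon)$.

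Let $\mathcal P=\{p:|p|=1,\ H(p)=\gamma\}$ be the set of *critical directions*. For a unit vector $p$ and $t\ge0$, set

$$
z_p(t)\doteq\int_0^\infty e^{Fr}\hat p(t+r)\,dr,\qquad v_p(t)\doteq Fz_p(t)+\hat p(t)=-z_p'(t),
$$

$$
w_p(t)\doteq-p(t)^TG\,v_p(t). \tag{4}
$$

For $p\in\mathcal P$, the vectors $z_p(t)$ and $v_p(t)$ are the position and velocity of a worst case trajectory, $t$ time units before it touches the sphere of radius $\gamma$. Both are bounded, $p^Tz_p(0)=\gamma$, and $|w_p(t)|\le Ce^{-2\beta t}$.

## III. Self Triggered Safety Control Beyond the Margin

We first show that $w_p(t)$ measures the effect of holding a sample $t$ time units before the state peaks.

**Lemma 1.** If $h_k\le b$ for all $k$ and $b$ is small, then $|x|,|\dot x|\le C$, $|\tilde x|\le Ca$ and $|x-y|\le Cb$.

*Proof:* Let $U$ be the essential supremum of $|\dot x|$ on $[0,S]$. Since $a\le2b$, we have $|\tilde x|\le aU\le2bU$, and so $|x-y|\le CbU$. Equation (2) gives $U\le C+CbU$. Hence $U\le C$ for small $b$, independently of $S$. ∎

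In particular, a constant period $c\varepsilon$ is always safe, so $\mathcal R(\varepsilon,0,\bar\tau)=O(1/\varepsilon)$.

**Lemma 2.** Consider a sequence of trajectories of (2), with delay bounds $\Delta$, times $T$ and numbers $b\to0$. The sequence index is omitted. Suppose that

$$
\sup_kh_k\to0,\qquad \liminf|x(T)|\ge\gamma,\qquad h_k\le Cb\,e^{\beta(T-t_k)}\quad\text{whenever }t_k\le T.
$$

Then, along a subsequence, $T\to\infty$ and there is $p\in\mathcal P$ such that $x(T-t)\to z_p(t)$ locally uniformly and

$$
|x(T)|\le\gamma+\frac12\int_0^Tw_p(t)\,h(T-t)\,dt+\Delta\int_0^\infty|w_p(t)|\,dt+o(b). \tag{5}
$$

*Proof:* Pass to a subsequence on which $q=x(T)/|x(T)|$ converges to some $p$. We have

$$
|x(T)|=q^Ty(T)+\int_0^Tq(t)^TG\,\tilde x(T-t)\,dt. \tag{6}
$$

The integral tends to zero by Lemma 1, and $q^Ty(T)\le H(q)\le\gamma$. Thus $q^Ty(T)\to\gamma$ and $p\in\mathcal P$.

By (3), $d(T-\cdot)\to\hat p$ in $L^2_{\rm loc}$. Since $d$ vanishes at negative times, $T\to\infty$. It follows that $y(T-\cdot)$ and $x(T-\cdot)$ converge locally uniformly to $z_p$. By (2), $\dot x(T-\cdot)\to v_p$ in $L^1_{\rm loc}$.

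The hypotheses give $a(T-t),\,h(T-t)\le Cbe^{\beta t}$ and $\Delta\le Cb$. So the range $t>M$ contributes at most $Cbe^{-\beta M}$ to the integral terms in (5) and (6).

Fix $M$. From

$$
\tilde x(T-t)=-\int_t^{t+a(T-t)}\dot x(T-r)\,dr,
$$

Fubini's theorem and the smoothness of $v_p$, we obtain

$$
\int_0^M|\tilde x(T-t)+a(T-t)v_p(t)|\,dt\le C_Mb\int_0^{M+1}|\dot x(T-r)-v_p(r)|\,dr+C_Mb^2=o(b).
$$

The range $t\le M$ in (6) therefore contributes $\int_0^Mw_p(t)a(T-t)\,dt+o(b)$.

On $[t_k,t_{k+1})$ the age is

$$
a(s)=(s-t_k)+h_{k-1}\mathbf 1_{[t_k,t_k+\Delta_k)}(s).
$$

The first term has mean $h_k/2$. The second is nonnegative and has integral at most $\Delta h_{k-1}$. Since $w_p$ is Lipschitz on $[0,M]$, and the sampling intervals involved have length at most $C_Mb$,

$$
\int_0^Mw_p(t)a(T-t)\,dt\le\frac12\int_0^Mw_p(t)h(T-t)\,dt+\Delta\int_0^M|w_p|\,dt+C_Mb^2.
$$

Letting $M\to\infty$ proves (5). ∎

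It is well known that a delay can improve the damping of a loop [12]. A state dependent sampler can apply the delay caused by holding only where it helps.

**Theorem 1.** Suppose that for every $p\in\mathcal P$ there is $t\ge0$ with $w_p(t)<0$. Then, for every $\bar\tau>0$, there are $\varepsilon_0,\Delta>0$ and a continuous memoryless sampler $\tau_s\le\bar\tau$ that is $(-\varepsilon_0,\Delta)$-safe.

Consequently, for some $c>0$ and all small $\delta$, system (1) can be kept in the ball of radius $\delta$ with $\nu=(1+c)\nu^*(\delta)$. The minimum sampling time and the allowed delay do not depend on $\delta$.

*Proof:* The map $Z(q)=z_q(0)$ is continuous on the unit sphere. It is also injective. Indeed, if $Z(q)=Z(q_1)$, then

$$
0=H(q)-q^TZ(q_1)=\int_0^\infty|q(t)|\,\big(1-\hat q(t)^T\hat q_1(t)\big)\,dt,
$$

which forces $q=q_1$.

Hence $\psi(Z(q))\doteq-q^TG(FZ(q)+q)$ defines a continuous function on the compact image of $Z$. Since $z_p(t)=Z(\hat p(t))$, we have $w_p(t)=|p(t)|\,\psi(z_p(t))$.

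Extend $\max\{-\psi,0\}$ to a bounded continuous function $\chi_0\ge0$ on $\mathbb R^n$. The integral $\int_0^\infty w_p\,\chi_0(z_p)\,dt$ is negative and continuous on the compact set $\mathcal P$. Adding a small positive constant to $\chi_0$, we obtain a function $\chi$ and a number $c_0>0$ such that

$$
\int_0^\infty w_p(t)\,\chi(z_p(t))\,dt\le-c_0\qquad\text{for all }p\in\mathcal P.
$$

Take $\tau_s=b\chi$ and $\Delta=b^2$. Suppose that, along a sequence $b\to0$, there are trajectories and times with $|x(T)|>\gamma-c_0b/4$. Lemma 2 applies, and $h(T-t)/b\to\chi(z_p(t))$ boundedly. Then (5) gives $|x(T)|\le\gamma-c_0b/2+o(b)$, a contradiction.

So $\varepsilon_0=c_0b/4$ works for every small $b$. Proposition 1 gives the statement for (1). ∎

**Remark 1.** No sampler keeps (2) in a ball of radius $R<\|F^{-1}\|$. To see this, take zero delays and a unit vector $q$ with $|Fq|=1/\|F^{-1}\|$. From $x(t_k)=rq$, with $0\le r\le R$, the path $x(s)=(r+c-ce^{-(s-t_k)})q$ requires only

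$$
|d|\le c(1+\|A\|)+R/\|F^{-1}\|.
$$

This is admissible for small $c$, and $r$ then increases by at least a fixed amount at each step.

## IV. Self Triggered Safety Control Near the Margin

We now consider loops in which holding is harmful along an entire worst case trajectory.

**Assumption 1.** Some $p\in\mathcal P$ is not an eigenvector of $F^T$ and satisfies $w_p(t)\ge c\,|p(t)|\,|v_p(t)|$ for all $t\ge0$. ⋄

**Remark 2.** Fix $F$ and a direction $p$ that is not an eigenvector of $F^T$. The matrices $G$ with $w_p\ge0$ form a closed convex cone. Its interior is described by the inequality in Assumption 1, and its boundary has measure zero. Thus, if $\mathcal P$ is finite and contains no eigenvector, almost every $G$ satisfies either Assumption 1 or the hypothesis of Theorem 1.

### A. A Lower Bound on the Sampling Rate

**Lemma 3.** Let $p$ be a unit vector that is not an eigenvector of $F^T$, and let $m(t)=|\hat p'(t)|$. For $t,r\ge0$,

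$$
0<m(t+r)\le Cm(t),\qquad cm(t)\le|v_p(t)|\le Cm(t),\qquad |v_p'(t)|\le Cm(t),
$$

and

$$
p(t)^Tv_p(t)=0,\qquad p'(t)^Tv_p(t)=-\int_t^\infty|p(r)|\,m(r)^2dr. \tag{7}
$$

*Proof:* We have $m=|p\wedge p'|/|p|^2$. Both $p(t)$ and $p(t)\wedge p'(t)$ are nonzero solutions of linear equations with constant coefficients. By the Jordan form, the norm of each is comparable to a power of $1+t$ times an exponential. So $m$ is comparable to $(1+t)^je^{\alpha t}$ for some $j\in\mathbb Z$ and $\alpha\in\mathbb R$. Since $m\le\|F\|$, either $\alpha<0$, or $\alpha=0$ and $j\le0$. This proves the first bound.

The formula $v_p(t)=-\int_0^\infty e^{Fr}\hat p'(t+r)\,dr$ gives $|v_p|\le Cm$. It also gives (7), because $p^T\hat p'=0$ and $p'^T\hat p'=|p|m^2$. By (7),

$$
|p|\,m\,|v_p|\ge|p'^Tv_p|\ge\int_t^{t+1}|p|m^2dr\ge c\,|p(t)|\,m(t)^2,
$$

so $|v_p|\ge cm$. Finally, $v_p'=-Fv_p+\hat p'$. ∎

Under Assumption 1, write $z,v,w$ for $z_p,v_p,w_p$. By Lemma 3, $w>0$. Let $W=\int_0^\infty w\,dt$. For $0\le\theta<2/(3W)$, define

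$$
\rho_\lambda(t)\doteq\max\left\{\theta,\sqrt{\frac{2}{\lambda w(t)}}\right\},\qquad \Gamma(\theta)\doteq\int_0^\infty\frac{dt}{\rho_\lambda(t)},
$$

where $\lambda>0$ is determined by

$$
\int_0^\infty w(t)\left(\frac{\rho_\lambda(t)}2+\theta\right)dt=1. \tag{8}
$$

As $\lambda$ grows, the left side decreases continuously from $\infty$ to $3\theta W/2<1$, and it decreases strictly while it exceeds that limit. So $\lambda$ exists and is unique. In particular,

$$
\Gamma(0)=\frac12\left(\int_0^\infty\sqrt{w(t)}\,dt\right)^2.
$$

**Theorem 2.** Let Assumption 1 hold, and fix $\zeta\in(0,1)$ and $\theta\in[0,2/(3W))$. The following statements hold for every sufficiently small $\bar\tau>0$.

1. For all small $\varepsilon>0$ and any $\Delta$, every $(\varepsilon,\Delta)$-safe sampler with $h_k\le\bar\tau$ satisfies
$$W\left(\frac{\tau_{\min}}2+\Delta\right)\le(1+\zeta)\varepsilon.$$
In particular, no sampler with $h_k\le\bar\tau$ is safe with $\varepsilon\le0$.

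2. If $\varepsilon\downarrow0$ and $\Delta/\varepsilon\to\theta$, then
$$\liminf\ \varepsilon\log(1/\varepsilon)\,\mathcal R(\varepsilon,\Delta,\bar\tau)\ge(1-\zeta)\,\sigma\,\Gamma(\theta).$$

*Proof:* Fix $0<\sigma_0<\sigma_1<\sigma_2<\sigma$. The constants $C$ may depend on these numbers, but not on $\bar\tau$, $\varepsilon$ or the sampler. Set $T=\log(1/\varepsilon)/\sigma_0$. Let every delay equal $\Delta$, and apply the periodic perturbation

$$
d(jT-t)=\hat p(t),\qquad 0\le t<T,\quad j\ge1.
$$

Fix $S=jT$. All estimates below are uniform in $j$.

*Step 1: the trajectory follows the worst case trajectory.* Put $\xi(t)=x(S-t)-z(t)$ and $\eta(t)=\dot x(S-t)-v(t)$. Both are bounded by Lemma 1. On $[0,T]$,

$$
\eta(t)=F\xi(t)+G\tilde x(S-t),\qquad \xi(t)=e^{F(T-t)}\xi(T)+\int_t^Te^{F(r-t)}G\,\tilde x(S-r)\,dr. \tag{9}
$$

Define

$$
\mu(t)\doteq\bar\tau\,m(t)+e^{-\sigma_1(T-t)},\qquad U\doteq\operatorname*{ess\,sup}_{[0,T+1]}\frac{|\eta|}{\mu}<\infty.
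$$

On $[T,T+1]$ this ratio is at most $C$. For $t\le T$, write $a=a(S-t)\le2\bar\tau$. Lemma 3 gives

$$
|\tilde x(S-t)|\le\int_t^{t+a}(|v|+|\eta|)\,dr\le C(1+\bar\tau U)\,\mu(t).
$$

It also gives $\int_t^Te^{-\sigma_2(r-t)}\mu(r)\,dr\le C\mu(t)$. By (9), $U\le C(1+\bar\tau U)$, so $U\le C$ for small $\bar\tau$. Using $|v'|\le Cm$, we conclude that

$$
|\tilde x(S-t)+a\,v(t)|\le C\,a\,\mu(t).
$$

*Step 2: safety limits the weighted age.* We have $|p(t)|m(t)\le Cw(t)$ by Assumption 1 and Lemma 3, and $|p(t)|\le Ce^{-\sigma_1t}$. Step 1 therefore yields

$$
p(t)^TG\,\tilde x(S-t)\ge(1-C\bar\tau)\,w(t)\,a(S-t)-Ce^{-\sigma_1T}.
$$

Safety requires $p^T\xi(0)\le\varepsilon$. Since $(1+T)e^{-\sigma_1T}=o(\varepsilon)$, equation (9) gives

$$
\int_0^Tw(t)\,a(S-t)\,dt\le(B+o(1))\,\varepsilon,\qquad B\doteq\frac1{1-C\bar\tau}. \tag{10}
$$

*Step 3: counting the samples.* Fix $M$. On $[0,M]$, $w$ has a positive minimum. The age has integral at least $l^2/2$ on any subinterval of length $l$ of a sampling interval. By (10), every sampling interval thus meets $[S-M,S]$ in a set of length $O(\sqrt\varepsilon)$. Hence also $\Delta=O(\sqrt\varepsilon)$.

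Let $K$ be the set of $k$ with $[t_k,t_{k+1}+\Delta]\subset[S-M,S]$. The corresponding sampling intervals cover $[S-M,S]$ up to a length $O(\sqrt\varepsilon)$. The integral of the age over $[t_k+\Delta,t_{k+1}+\Delta)$ is $h_k(h_k/2+\Delta)$. With $w_k=w(S-t_k)$, inequality (10) gives

$$
\sum_{k\in K}w_kh_k\left(\frac{h_k}2+\Delta\right)\le(B+o(1))\,\varepsilon. \tag{11}
$$

Since $\sum_Kw_kh_k\to\int_0^Mw\,dt$, the inequality in statement 1 follows by taking $M$ large and $\bar\tau$ small. A sampler that is safe with $\varepsilon\le0$ is safe for every $\varepsilon>0$, which contradicts $\tau_{\min}>0$.

For statement 2, take $\lambda$ from (8) and set

$$
\Phi(\omega,\theta')\doteq\min_{\rho>0,\ \rho\ge\theta'}\left[\frac1\rho+\lambda\omega\left(\frac\rho2+\theta'\right)\right].
$$

This function is continuous for $\omega>0$ and $\theta'\ge0$. At $(w(t),\theta)$ the minimizer is $\rho_\lambda(t)$, so

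$$
\int_0^\infty\Phi(w(t),\theta)\,dt=\Gamma(\theta)+\lambda.
$$

Now use the admissible value $\rho=h_k/\varepsilon\ge\Delta/\varepsilon$, multiply by $h_k$, and sum over $K$. By (11),

$$
\varepsilon\,\#K+\lambda(B+o(1))\ge\sum_{k\in K}h_k\,\Phi(w_k,\Delta/\varepsilon)=\int_0^M\Phi(w(t),\theta)\,dt+o(1).
$$

This holds in every period of length $T$. Letting $\varepsilon\to0$ and then $M\to\infty$, we get

$$
\liminf\ \varepsilon\log(1/\varepsilon)\,\mathcal R\ge\sigma_0\big(\Gamma(\theta)-\lambda(B-1)\big).
$$

Choose $\sigma_0$ close to $\sigma$, and then $\bar\tau$ small. ∎

**Remark 3.** The perturbation in this proof is fixed in advance. For (2), the bound therefore holds for every safe sampling sequence with $\Delta\le h_k\le\bar\tau$. This includes event triggered sequences and sequences chosen with knowledge of the future perturbation.

### B. An Optimal Self Triggering Rule

To match the lower bound, we sample fastest only when the state could soon reach the boundary. We will show that the perturbation needs a time of order $\log(1/\varepsilon)$ to recreate this situation.

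**Definition 2.** A unit vector $p$ is *wandering* if it has an open neighborhood $\mathcal U=-\mathcal U$ in the unit sphere, and there is $E_0$, such that $q\in\mathcal U$ and $\hat q(E)\in\mathcal U$ imply $E\le E_0$. ⋄

**Assumption 2.** $\mathcal P=\{\pm p\}$, and $p$ is wandering. Moreover, $p$ has a nonzero component in the spectral subspace of $F^T$ associated with the eigenvalues of real part $-\sigma$. ⋄

**Theorem 3.** For every $\bar\tau>0$, memoryless samplers achieve the following bounds as $\varepsilon\downarrow0$.

1. If every $p\in\mathcal P$ is wandering, then $\mathcal R(\varepsilon,\Delta,\bar\tau)\le C/(\varepsilon\log(1/\varepsilon))$ whenever $\Delta\le c\varepsilon$.

2. Under Assumptions 1 and 2, if $\Delta/\varepsilon\to\theta<2/(3W)$, then
$$\limsup\ \varepsilon\log(1/\varepsilon)\,\mathcal R(\varepsilon,\Delta,\bar\tau)\le\sigma\,\Gamma(\theta).$$

*Proof:* *Step 1: the rule.* We use a number $\theta\ge\limsup\Delta/\varepsilon$ and a continuous function $\rho$ on $[0,\infty)$ such that

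$$
ce^{\beta t}\le\rho(t)\le Ce^{\beta t},\qquad \min\rho>\theta,\qquad \int_0^\infty|w_p|\left(\frac\rho2+\theta\right)dt<1\quad\text{for all }p\in\mathcal P. \tag{12}
$$

For statement 1, take $\rho(t)=2\theta e^{\beta t}$ with $\theta>0$ small.

For statement 2, take $\rho(t)=\min\{\rho_{\lambda'}(t)+\iota,\ Me^{\beta t}\}$, with $\lambda'>\lambda$, $\iota>0$ small and $M$ large. Then (12) follows from (8) and $w\le Ce^{-2\beta t}$. Moreover,

$$
\int_0^\infty\frac{dt}{\rho(t)}\le\sqrt{\lambda'/\lambda}\;\Gamma(\theta)+\frac1{M\beta},
$$

and the right side can be made arbitrarily close to $\Gamma(\theta)$.

Set $L=\log^2(1/\varepsilon)$ and $\ell=\beta^{-1}\log L$. The largest norm that the continuous time loop can reach from $x$ at time $t$ is

$$
\Psi(x,t)\doteq\max_{|q|=1}\big[q(t)^Tx+H(q)-H(q(t))\big].
$$

Define

$$
\mathcal A(x)\doteq\{t\in[0,\ell]:\Psi(x,t)\ge\gamma-\varepsilon L^2\},\qquad \tau_s(x)\doteq\varepsilon\min\Big\{L,\ \min_{t\in\mathcal A(x)}\rho(t)\Big\}, \tag{13}
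$$

with $\min\emptyset=\infty$. The function $\tau_s$ is lower semicontinuous. For small $\varepsilon$, we have $\Delta<\varepsilon\min\rho\le\tau_s\le\varepsilon L\le\bar\tau$. Lemma 1 gives $|x-y|\le C\varepsilon L$.

*Step 2: safety.* Suppose that, along a sequence $\varepsilon\to0$, there are trajectories and times with $|x(T)|>\gamma+\varepsilon$. The function $\Psi$ is Lipschitz in $x$, uniformly in $t$. For $t_k\in[T-\ell,T]$, it follows that

$$
\Psi(x(t_k),T-t_k)\ge|y(T)|-C\varepsilon L\ge\gamma-\varepsilon L^2.
$$

Hence $h_k\le\varepsilon\rho(T-t_k)$. For earlier samples, $h_k\le\varepsilon L\le\varepsilon e^{\beta(T-t_k)}$. Lemma 2 applies with $b=\varepsilon$, and dominated convergence gives

$$
\varepsilon<\varepsilon\int_0^\infty|w_p|\left(\frac\rho2+\theta\right)dt+o(\varepsilon).
$$

This contradicts (12).

*Step 3: comparison of two alarms.* Fix any trajectory. An *alarm* consists of an index $k$, a number $t\in\mathcal A(x(t_k))$, and a maximizer $q$ in $\Psi(x(t_k),t)$. Its *date* is $D=t_k+t$, and its *direction* is $q$. For every alarm,

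$$
[\gamma-H(q)]+[H(q(t))-q(t)^Ty(t_k)]\le2\varepsilon L^2.
$$

Both brackets are nonnegative. The first shows that the distance from $q$ to $\mathcal P$ tends to zero, uniformly over all alarms. The second, together with (3) and $t\le\ell$, gives

$$
\int_\ell^\infty|q(r)|\,|d(D-r)-\hat q(r)|^2dr\le4\varepsilon L^2. \tag{14}
$$

Consider two alarms with dates $D_1\le D$ and directions $q_1,q$. Let $E=D-D_1$. For $r\in[\ell,\ell+1]$, the two instances of (14) compare the same value $d(D_1-r)$ with $\hat q_1(r)$ and with $\hat q(E+r)$. Both weights are at least $L^{-C}|q(E)|$, since $e^{\|F\|(\ell+1)}\le L^C$ and $|q(E)|\le C$. So, for some $r\in[\ell,\ell+1]$,

$$
|\hat q_1(r)-\hat q(E+r)|^2\le\frac{\varepsilon L^C}{|q(E)|}.
$$

The map $q\mapsto\hat q(-r)$ has Lipschitz constant at most $2e^{2\|F\|r}\le L^C$ on the sphere. Therefore

$$
|q_1-\hat q(E)|^2\le\frac{\varepsilon L^C}{|q(E)|}. \tag{15}
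$$

*Step 4: the dates are sparse.* For statement 1, let $T_\varepsilon=\log(1/\varepsilon)/(2\|F\|)$. If $E\le T_\varepsilon$, then $|q(E)|\ge\sqrt\varepsilon$, so the right side of (15) tends to zero uniformly.

Cover $\mathcal P$ by finitely many open sets, each with closure inside a neighborhood as in Definition 2. Let $E_0$ be the largest of the corresponding constants. If two alarms have directions in the same set, then $E\le E_0$ or $E>T_\varepsilon$. Thus the dates in any window of length $T_\varepsilon$ are covered by a bounded number of intervals of length $E_0$.

For statement 2, fix $\sigma<\sigma_1<\sigma_2$ and let $T_\varepsilon=\log(1/\varepsilon)/\sigma_2$. By Assumption 2, $|q(E)|\ge ce^{-\sigma_1E}$ for all $q$ near $\pm p$. For $E\le T_\varepsilon$, the right side of (15) again tends to zero uniformly, and so $E\le E_0$.

In fact $E\to0$ uniformly. A positive limit $E_*$ would give $\hat p(E_*)=\pm p$, and then $\hat p(jE_*)=\pm p$ for all $j$, although $p$ is wandering. Thus the dates in any window of length $T_\varepsilon$ lie in a single interval of length $o(1)$.

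*Step 5: the rate.* The samples with $h_k=\varepsilon L$ contribute at most $1/(\varepsilon L)$ to the rate, which is negligible. Every other sample has $h_k=\varepsilon\rho(D-t_k)$ for the date $D$ of one of its alarms. Assign the sample to that date.

Since $1=\int_{t_k}^{t_{k+1}}ds/h_k$, the number of samples assigned to an interval of dates of length $l$ is at most

$$
1+\frac1\varepsilon\int_0^\infty\sup\left\{\frac1{\rho(t')}:\ t'\ge0,\ |t'-t|\le l+\varepsilon L\right\}dt.
$$

For bounded $l$, this is $O(1/\varepsilon)$. For $l=o(1)$, it is $(1+o(1))\,\varepsilon^{-1}\int_0^\infty dt/\rho$, by dominated convergence.

The samples taken in $[0,S]$ are assigned to dates in $[0,S+\ell]$. Dividing this interval into windows of length $T_\varepsilon$ and letting $S\to\infty$ proves statement 1. In statement 2 it gives the bound $\sigma_2\int_0^\infty dt/\rho$, which can be made arbitrarily close to $\sigma\Gamma(\theta)$. ∎

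**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\varepsilon\downarrow0$ with $\Delta/\varepsilon\to\theta$. If $\theta<2/(3W)$, then

$$
\lim_{\bar\tau\downarrow0}\,\liminf_{\varepsilon\downarrow0}\ \varepsilon\log(1/\varepsilon)\,\mathcal R=\lim_{\bar\tau\downarrow0}\,\limsup_{\varepsilon\downarrow0}\ \varepsilon\log(1/\varepsilon)\,\mathcal R=\sigma\,\Gamma(\theta).
$$

For small fixed $\bar\tau$, the supremum of the safe constant periods $h\le\bar\tau$ is $(2/W-2\theta+o(1))\,\varepsilon$.

If instead $\theta>2/(3W)$, then no sampler with $h_k\le\bar\tau$ is safe, for small $\bar\tau$ and $\varepsilon$.

*Proof:* The limits follow from Theorems 2 and 3. The last assertion follows from statement 1 of Theorem 2 and $\tau_{\min}\ge\Delta$.

The same statement shows that a safe constant period is $O(\varepsilon)$. Such a period is eventually below every fixed bound, so the statement applies to it with every $\zeta$. Conversely, Lemma 2 shows that the period $\rho\varepsilon$ is safe for every constant $\rho>\theta$ with $W(\rho/2+\theta)<1$. ∎

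**Remark 4.** Equation (8) is the exact counterpart of the division of the margin in [1]. The delay uses the fraction $\theta W$ of the slack $\varepsilon$, and holding uses the rest. Without delays, the optimal sampling density is proportional to $\sqrt w$. Optimizing an asymptotic sampling density is a known idea, used for a quadratic cost in [13]. Rule (13) is more expensive to evaluate than the quadratic equation of [1].

The hypothesis of statement 1 of Theorem 3 is generic.

**Proposition 2.** If $n\ge3$, then for almost every Hurwitz matrix $F$ all critical directions are wandering.

*Proof:* Decompose $\mathbb R^n$ according to the real parts of the eigenvalues of $F^T$. Suppose that $p$ has two nonzero components. Near $\pm p$, the ratio of the norm of the faster component to that of the slower one lies between two positive constants. In time $E$, the flow multiplies this ratio by at most $Ce^{-cE}$. So $p$ is wandering.

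For almost every $F$, each summand $\mathcal E$ is a real eigenline or the plane of a complex pair. It remains to exclude a critical direction $p\in\mathcal E$. In an orthonormal basis adapted to $\mathcal E\oplus\mathcal E^\perp$,

$$
F=\begin{pmatrix}F_1&0\\F_{21}&F_2\end{pmatrix}.
$$

The restriction of $H$ to $\mathcal E$ depends only on $F_1$. For almost every $F_1$, it has finitely many maximizers on the unit sphere of $\mathcal E$. This is clear for a line. For a plane, $e^{F_1^TT_0}$ is a multiple of the identity for some $T_0>0$, so $H$ is analytic on the circle. If it is constant there, the identity $\frac{d}{dt}H(q(t))=-|q(t)|$ forces $F_1+F_1^T$ to be scalar.

Fix such an $F_1$ and one of these maximizers $p$. If $p$ is critical, then $p^Tz_p(0)=\gamma\ge|z_p(0)|$, so $z_p(0)=\gamma p\in\mathcal E$. The $\mathcal E^\perp$ component of $z_p(0)$ must therefore vanish:

$$
\int_0^\infty e^{F_2t}F_{21}\,z^1(t)\,dt=0.
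$$

Here $z^1$ is the $\mathcal E$ component of $z_p$. It is bounded and continuous, depends only on $F_1$ and $p$, and satisfies $z^1(0)\ne0$.

The left side is analytic in $(F_{21},F_2)$ on the connected set where $F_2$ is Hurwitz. It is nonzero when $F_{21}z^1(0)\neq0$ and $F_2=-\alpha I$ with $\alpha$ large. Its zero set is therefore null. By Fubini's theorem, the exceptional triples of blocks form a null set.

Finally, the map from $\mathcal E$ and the blocks to $F$ is locally a smooth map between manifolds of dimension $n^2$. It sends null sets to null sets. ∎

### C. Arbitrarily Long Inter-Sampling Times

Theorem 2 does not cover long inter-sampling times. When $A=0$, a different argument covers them. It interpolates the samples by a jump process, as in the Markov chain approximation method [14].

**Theorem 4.** Let $A=0$ and $\varepsilon>0$. Let $\bar d$ be piecewise continuous and $T$-periodic on $\mathbb R$, with $|\bar d|\le1$. Let $\bar y$ be the $T$-periodic solution of $\dot{\bar y}=F\bar y+\bar d$. Then

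$$
\mathcal R(\varepsilon,0,\infty)\ge\frac{\left(\int_0^T|e^{Ft}\dot{\bar y}(-t)|\,dt\right)^2}{T\left((\gamma+\varepsilon)^2-|\bar y(0)|^2\right)}. \tag{16}
$$

Consequently, as $\varepsilon\downarrow0$, the exact order of $\mathcal R(\varepsilon,0,\infty)$ is:

1. $1/(\varepsilon\log(1/\varepsilon))$, if all critical directions are wandering, and hence for almost every Hurwitz $F$ when $n\ge3$;
2. $1/\varepsilon$, if $n=2$ and $F$ has nonreal eigenvalues.

*Proof:* Fix a safe sampler. If $d=d_k$ is constant on the $k$-th sampling interval, then $x_k=x(t_k)$ satisfies

$$
x_{k+1}=x_k+h_k(Fx_k+d_k).
$$

Two opposite unit values of $d_k$ must both be safe, so $h_k\le\gamma+\varepsilon$.

Let $Y_0,Y_1,\dots$ be independent exponential random variables of mean one. Set

$$
s_0=0,\qquad s_{k+1}=s_k+h_kY_k,\qquad d_k=\bar d(s_{k+1}).
$$

Each realization defines an admissible perturbation. On $[s_k,s_{k+1})$, put $X(s)=x_k$, $\mathsf h(s)=h_k$ and $V(s)=FX(s)+\bar d(s)$.

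The process $X$ jumps with intensity $1/\mathsf h\le1/\tau_{\min}$. Its jump is $\mathsf hV$, evaluated just before the jump. Hence $X(s)-\int_0^sV\,dr$ is a martingale with finite second moments and predictable covariation $\int_0^s\mathsf hVV^Tdr$. It follows that $\mathbb EX$ solves $\dot y=Fy+\bar d$. By variation of constants and the martingale isometry,

$$
(\gamma+\varepsilon)^2\ge\mathbb E|X(S)|^2=|\mathbb EX(S)|^2+\int_0^S\mathbb E\big[\mathsf h(s)\,|e^{F(S-s)}V(s)|^2\big]ds.
$$

Take $S=jT$. The expected number of jumps in $(S-T,S]$ is $N_j=\int_{S-T}^S\mathbb E[1/\mathsf h]\,ds$. The Cauchy–Schwarz and Jensen inequalities give

$$
N_j\left((\gamma+\varepsilon)^2-|\mathbb EX(S)|^2\right)\ge\left(\int_0^T|e^{Ft}\,\mathbb EV(S-t)|\,dt\right)^2.
$$

As time grows, $\mathbb EX-\bar y\to0$ and $\mathbb EV-\dot{\bar y}\to0$. So $\liminf_jN_j/T$ is at least the right side of (16).

It remains to return to physical time. The martingale $s_k-t_k=\sum_{i<k}h_i(Y_i-1)$ has increments bounded in $L^2$, so it is $o(k)$ almost surely. Since $t_k\ge k\tau_{\min}$, we get $s_k/t_k\to1$.

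If $J(S)$ counts the jumps up to time $S$, then $\limsup J(S)/S$ is almost surely at most the rate of the sampler. The intensity is bounded, so the variables $J(S)/S$, $S\ge1$, are uniformly integrable. The reverse Fatou lemma now proves (16).

For statement 1, choose $p\in\mathcal P$, $T=\log(1/\varepsilon)/(2\beta)$, and $\bar d(-t)=\hat p(t)$ on $[0,T)$. Then

$$
|\bar y(-t)-z_p(t)|\le Ce^{-2\beta(T-t)},\qquad 0\le t\le T.
$$

Hence $|\bar y(0)|\ge\gamma-C\varepsilon$, and $\dot{\bar y}(-t)\to v_p(t)$ uniformly on $(0,1)$. A wandering direction is not an eigenvector, so $v_p\ne0$ by Lemma 3. Thus (16) gives the lower bound, and Theorem 3 gives the upper bound.

For statement 2, $\hat p$ is periodic and nonconstant. Take its period as $T$ and the same choice of $\bar d$. Then $\bar y(-t)=z_p(t)$ and $|\bar y(0)|=\gamma$, so (16) gives $\mathcal R\ge c/\varepsilon$. Constant sampling attains this order by Lemma 1. ∎

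## V. An Example of Application

Consider the family

$$
f_0(x,u)=\begin{pmatrix}-x_1+x_2+x_1^2\\k_1x_1+(k_2-1)x_2+(1+x_1)u\end{pmatrix},\qquad \kappa(x)=-k_1x_1-k_2x_2.
$$

The example of [1] corresponds to $(k_1,k_2)=(0,1)$. For all gains,

$$
F=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad G=-\begin{pmatrix}0&0\\k_1&k_2\end{pmatrix},\qquad \sigma=1.
$$

For a unit vector $q=(q_1,q_2)^T$, we have $q(t)=e^{-t}(q_1,\,q_2+tq_1)^T$ and

$$
H(q)=\int_0^\infty e^{-t}\sqrt{1+2tq_1q_2+t^2q_1^2}\;dt.
$$

A maximizer has $q_1q_2\ge0$. Put $\omega=q_1^2$, so that $q_1q_2=\sqrt{\omega(1-\omega)}$. Then $H$ is strictly concave in $\omega\in[0,1]$, with slope $+\infty$ at $0$ and $-\infty$ at $1$. Hence $\mathcal P=\{\pm p\}$, where $p=p_1(1,r)^T$ and $p_1,r>0$. Numerically $r\approx0.50$ and $\gamma\approx1.67$, but these values are not used below.

The slope of $q(t)$ is $q_2/q_1+t$, so $p$ is wandering and Assumption 2 holds. By (7), $v_p(t)$ is a positive multiple of $(r+t,\,-1)^T$. Therefore

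$$
\frac{w_p(t)}{|p(t)|\,|v_p(t)|}=\frac{(r+t)\,\big(k_1(r+t)-k_2\big)}{1+(r+t)^2}.
$$

Apart from two half-lines of gains, this gives a complete classification.

* If $k_1>0$ and $k_2<rk_1$, then Assumption 1 holds, and Corollary 1 gives the optimal rate and the delay threshold.
* If $k_1<0$ or $k_2>rk_1$, then Theorem 1 applies.

In the example of [1], $w_p<0$ everywhere. On every small ball, a sampled implementation of $u=-x_2$ therefore tolerates perturbation bounds that the continuous implementation does not.

State dependence matters when $k_1=1$ and $k_2$ is slightly larger than $r$. Then $w_p$ changes sign and $\int_0^\infty w_p\,dt>0$. Take a constant period $h$, zero delays, $T=1/h$ and $d(T-t)=\hat p(t)$. The computation in Lemma 2, applied to $p^Tx(T)$, gives

$$
p^Tx(T)=\gamma+\frac h2\int_0^\infty w_p\,dt+o(h).
$$

So every sufficiently small constant period lowers the margin of the linearized loop, whereas the sampler of Theorem 1 raises it.

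## VI. Conclusions

For a fixed feedback with a Hurwitz linearized closed loop and a small safe ball, the function (4) describes the first order effect of sampling on the safety margin. If it takes negative values on every worst case trajectory, self triggering exceeds the continuous time margin. Under Assumptions 1 and 2, and with a small bound on the inter-sampling times, the margin can only be approached. Self triggering then saves exactly a logarithmic factor over constant sampling.

We removed the bound on the inter-sampling times only when $A=0$. The effect of long inter-sampling times for general plants, and the limit $\varepsilon\to0$ for a nonlinear system on a ball of fixed radius, remain open.
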